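# Achieving Volume-Efficient Coverings and Small Borsuk Partitions via Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of small groups needed to cover a high-dimensional body grows exponentially with the dimension, and the growth rate is hard to determine even for the simplest polytopes. The simplex case can be restated through a linear decomposition model from reinforcement learning, in which the members of a group share a common component. For the simplex and the cross-polytope in $\mathbb R^n$, we show that homothetic copies of arbitrary sizes can be translated to cover the body once their total volume exceeds its volume by a *polynomial* factor. This determines both covering functionals asymptotically: $\gamma_m=m^{-1/n}(1+O(\log n/n))$ uniformly in $m$, so $\gamma_{2^n}\to1/2$. We then combine this result with a second grouping rule to prove the Boltyanski–Gohberg partition conjecture in $\ell_p^n$ for every $1\le p\le\infty$ and $n\ge10^5$. For each fixed finite $p$, exponentially fewer than the conjectured $2^n$ groups suffice.

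## 1 Introduction

Dividing a high-dimensional set into a few small groups is a basic problem of discrete geometry. Hadwiger's conjecture states that $2^n$ smaller homothetic copies cover any convex body in $\mathbb R^n$. Boltyanski and Gohberg (1965) conjectured that any bounded set in an $n$-dimensional normed space splits into $2^n$ parts of smaller diameter. The quantitative program of Zong (2010) asks how small the copies in a covering can be. To our knowledge, Zong's question was open even asymptotically for the simplex and the cross-polytope, and the partition conjecture was open for the $\ell_p$ family in high dimension.

The usual approach scatters copies uniformly over all positions where they meet the body. Almost all of their volume then falls outside the body, and the resulting bounds exceed $2^n$.

The simplex case can be restated in the action-grouping model of Li, Ju and Shroff (2023). They write each transition distribution in a group as a mixture of a common distribution and an individual one, and compute the least possible weight of the individual part. That weight is exactly the ratio of the smallest homothetic copy of the probability simplex containing the group. Their formula also shows that the common distribution vanishes wherever a member of the group does. We draw it from the faces of the simplex and ask: *how much volume must be wasted when the common components are chosen well?*

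Only a polynomial factor is needed. Our contributions are the following.

- We construct random common components that serve every point of the simplex or cross-polytope with nearly the best possible probability.
- We deduce coverings of polynomial density for arbitrary, possibly unequal, ratios. This gives the asymptotics of both covering functionals, with a uniform error term of optimal order.
- We prove the Boltyanski–Gohberg conjecture for all high-dimensional $\ell_p$ spaces, and obtain an exponential saving in every uniformly non-square space.

## 2 Related Work

**Homothetic coverings.** Rogers and Zong (1997) cover $K$ by $O(n\log n)\operatorname{vol}(K-\beta K)/\operatorname{vol}(\beta K)$ translates of $\beta K$. For $2^n$ copies, lattice constructions give asymptotic ratios of about $0.773$ for the simplex and $0.824$ for the cross-polytope (Xue, Lian and Zhang, 2021; see also Li, Meng and Wu, 2022). The problem with unequal ratios goes back to L. Fejes Tóth. Improving on Naszódi (2010), Livshyts and Tikhomirov (2016) showed that relative total volume $O(n\log n)\operatorname{vol}(K-K)/\operatorname{vol}(K)$ suffices. For Euclidean balls with equal ratios, polynomial density is due to Rogers (1963).

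**Partitions in normed spaces.** The partition conjecture holds in the plane (Grünbaum, 1957), in $\ell_p^3$ (Yu and Zong, 2009), and in $\ell_p^4$ (Wang and Xue, 2022). In Euclidean space, $(3/2)^{n/2+o(n)}$ parts suffice (Schramm, 1988; Bourgain and Lindenstrauss, 1991). For general norms, Wang, Xue and Zong (2022) obtain $O(2^nn\log n)$.

**Rate–distortion theory.** Our sampling laws are adapted from the optimal reproduction laws for Laplace sources (Berger, 1971) and exponential sources (Verdú, 1996). Shen, Moser and Pfister (2021) interpret those problems geometrically. Such results concern typical points and exponential rates, whereas we must cover every point at polynomial cost. Our passage from random groups to a covering follows the methods of Rogers (1957) and Lovász (1975).

## 3 System Model

### 3.1 Geometric Preliminaries

Throughout, $n\ge2$ and logarithms are natural. For a convex body $K$ of dimension $n$, let $N(K,\beta)$ be the least number of translates of $\beta K$ covering $K$. The *covering functional* is
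$$\gamma_m(K)=\inf\{\beta>0:N(K,\beta)\le m\}.$$
Comparing volumes gives $N(K,\beta)\ge\beta^{-n}$ and $\gamma_m(K)\ge m^{-1/n}$.

These quantities are affine invariants. We use the simplex $\Delta_n=\{x\in\mathbb R^{n+1}:x\ge0,\ \sum_ix_i=1\}$, with vector inequalities read coordinatewise. The unit ball of $\ell_p^n$ is $B_p^n$, so the cross-polytope is $B_1^n$.

For a normed space $\mathcal X$, the *Borsuk number* $b(\mathcal X)$ is the least $m$ such that every set of diameter $1$ splits into at most $m$ parts of diameter less than $1$.

### 3.2 Grouping and Linear Decomposition

Following Li, Ju and Shroff (2023), a group $G\subseteq\Delta_n$ has a *linear decomposition* with deviation factor $\beta$ if, for some $P_1\in\Delta_n$,
$$x=(1-\beta)P_1+\beta P_2(x),\qquad P_2(x)\in\Delta_n,\quad\text{for all }x\in G.\tag{1}$$
They show that the least deviation factor is
$$\beta^*(G)=1-\sum_i\inf_{x\in G}x_i.\tag{2}$$

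**Remark 1 (Groupings are coverings).** Equation (1) places $G$ in a translate of $\beta\Delta_n$. Conversely, a translate in the affine hull of $\Delta_n$ is defined by $x\ge z$ for some $z$ with $\sum_iz_i=1-\beta$. By (2), any group inside it has $\beta^*\le\beta$. Thus $\gamma_m(\Delta_n)$ is the best deviation factor attainable by dividing all distributions into $m$ groups.

### 3.3 Sampling the Common Component

Fix $\beta\in(0,1)$.

**Simplex.** Put each of the $n+1$ indices into a set $J$ independently with probability $1-\beta$, and condition on $J\ne\emptyset$. Draw $P_1$ uniformly from the face $\Delta_J$ of distributions supported on $J$. The group is $\{x\in\Delta_n:x\ge(1-\beta)P_1\}$.

**Cross-polytope.** Draw the coordinates of $V\in\mathbb R^n$ independently from
$$Q(dv)=\beta^2\delta_0(dv)+\tfrac12(1-\beta^2)e^{-|v|}\,dv.$$
Independently, draw $s$ uniformly from $(0,s_0)$, where $s_0=1+2n/(1-\beta)$. The group is $\{x\in B_1^n:\|x-V/s\|_1\le\beta\}$.

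## 4 Main Results on Covering Performance

**Theorem 1.** *Let $K$ be $\Delta_n$ or $B_1^n$, and let $\beta_1,\dots,\beta_m\in(0,1)$. Set*
$$\lambda=\min\Big\{n+1,\frac1{1-\max_i\beta_i}\Big\},\qquad
\Lambda=\begin{cases}\lambda,&K=\Delta_n,\\40n\lambda,&K=B_1^n.\end{cases}$$
*Then $K$ can be covered by translates of $\beta_1K,\dots,\beta_mK$ whenever*
$$\sum_{i=1}^m\beta_i^n\ \ge\ \underbrace{\Lambda}_{\text{boundary loss}}\cdot\underbrace{6n\log(5n)}_{\text{sampling loss}}.\tag{3}$$

The *boundary loss* measures how far the probability of covering a given point can fall below $\beta^n$. The *sampling loss* pays for covering all points simultaneously.

**Corollary 1.** *Let $D_n=6n(n+1)\log(5n)$ for the simplex and $D_n=240n^2(n+1)\log(5n)$ for the cross-polytope. For every $m\ge1$,*
$$m^{-1/n}\le\gamma_m(K)\le(D_n/m)^{1/n}.$$
*In particular, $\gamma_{2^n}(K)=\frac12+O(\log n/n)$ for both bodies.*

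For $m>D_n$, apply Theorem 1 with equal ratios. Otherwise use $\gamma_m\le1$.

Affine maps preserve homothetic coverings. Hence $\gamma_m\le(D_k/m)^{1/k}$ also holds for polytopes with $k+1$ vertices and for centrally symmetric polytopes with $2k$ vertices, with the corresponding $D_k$.

**Comparison with earlier bounds.** Corollary 1 replaces the ratios $0.773$ and $0.824$ by the exact limit $1/2$. For unequal ratios, the bound of Livshyts and Tikhomirov requires total volume $4^{n+o(n)}$ for the simplex and $2^{n+o(n)}$ for the cross-polytope. Theorem 1 requires $O(n^2\log n)$ and $O(n^3\log n)$, respectively.

## 5 Diameter–Complexity Trade-off

We now group an arbitrary bounded set and measure each group by its diameter.

**Theorem 2.** *For every $n\ge10^5$ and $1\le p\le\infty$, we have $b(\ell_p^n)\le2^n$. Moreover, for each fixed $p<\infty$,*
$$\limsup_{n\to\infty}b(\ell_p^n)^{1/n}<2.$$

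### 5.1 Grouping Methods

**Hierarchical grouping.** Near $\ell_1$, we first sort points by their side of the median in one third of the coordinates. This costs about $2^{n/3}$ groups and brings the mean distance to a group center down to two thirds of the diameter. Theorem 1 then reduces the radius to just below one half of the diameter, at a further cost of about $(4/3)^n$. The Rogers–Zong bound would charge $(7/3)^n$ for that step, which is too much.

**Grouping with two radii.** Away from $\ell_1$ and $\ell_\infty$, the radius of a group depends on its center. A center that is far from some point of the set can use a larger radius, because the curvature of the norm keeps the group's diameter small. The remaining centers occupy little volume.

### 5.2 Performance Analysis of the Grouping Methods

**Proposition 1.** *If $\mathcal X=(\mathbb R^n,\|\cdot\|)$ satisfies $\|x\|\le\|x\|_1\le d\|x\|$ for all $x$, then*
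$$b(\mathcal X)\le3\cdot10^4\,n^4\log^2(7n)\,(1.68\,d)^n.$$

**Proposition 2.** *Let $\mathcal X$ have dimension $n$, and let $0<\varepsilon\le1$. Suppose that $\min\{\|u+v\|,\|u-v\|\}\le2-\varepsilon$ whenever $\|u\|,\|v\|\le1$. Then*
$$b(\mathcal X)\le9n\log(7n)\,(2-\varepsilon/8)^n.$$

Both propositions are proved in Appendix B.

*Proof of Theorem 2.* Put $\theta=\min\{1/p,1-1/p\}$. For $1<p<\infty$, the inequalities of Clarkson (1936) give
$$\|u+v\|_p^{1/\theta}+\|u-v\|_p^{1/\theta}\le2^{1/\theta}\qquad(u,v\in B_p^n).$$
The smaller of the two norms is therefore at most $2^{1-\theta}\le2-\theta$. So Proposition 2 applies with $\varepsilon=\theta$. Together with Proposition 1 at $d=1$, this proves the claim for fixed $p$.

Now let $n\ge10^5$ and $\theta_0=1/(10\log n)$. There are three cases.

1. If $\theta\ge\theta_0$, Proposition 2 gives $b(\ell_p^n)\le2^n\cdot9n\log(7n)e^{-n/(160\log n)}\le2^n$.
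2. If $1-1/p<\theta_0$, Proposition 1 applies with $d=n^{1-1/p}<e^{0.1}$. It gives $b(\ell_p^n)\le3\cdot10^4n^4\log^2(7n)\,1.86^n\le2^n$.
3. If $1/p<\theta_0$, enclose the set in an axis-parallel unit cube. Its $2^n$ half-size subcubes have diameter $n^{1/p}/2<1$. ∎

## 6 Proof Sketch of Main Theorem and Tightness Analysis

**Proof sketch.** Given a point $x$, we remove random noise from it to obtain a common component. At any fixed noise level, sparse and dense points end up at very different distances from their common components. We therefore vary the noise level until the deviation reaches $\beta$, and compare the resulting law with the sampling law of Section 3.3. This shows that every point is covered with probability at least $\beta^n/\Lambda$. We then place the larger copies at random and fill the remaining holes with the smaller ones. Appendix A gives the details.

**Tightness analysis.** A copy of ratio less than $1$ contains at most one vertex of $\Delta_n$ or $B_1^n$. Hence $n$ such copies never suffice, and no threshold below $n$ can replace (3) for all ratios. Also $\gamma_n(K)=1$, so the uniform relative error $O(\log n/n)$ in Corollary 1 has the right order. The vertices of the cube show that Theorem 2 is exact at $p=\infty$.

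The next result explains why Theorem 2 uses a different method for intermediate $p$.

**Proposition 3.** *For $1<p\le\infty$ with $p\ne2$, there are $\beta\in(0,1)$ and $c>0$ such that $N(B_p^n,\beta)\ge e^{cn}\beta^{-n}$ for all large $n$.*

Together with Theorem 1 and Rogers (1963), this gives a classification. Among $\ell_p$ balls, the volume bound has the correct exponential rate at every ratio exactly when $p\in\{1,2\}$.

## 7 Conclusion and Discussion

Sampling common components as in Section 3.3 leads to nearly volume-optimal coverings of the simplex and the cross-polytope. These coverings also supply the case near $\ell_1$ of the partition conjecture for $\ell_p$ spaces. We do not settle that conjecture for arbitrary norms, or for all $p$ when $5\le n<10^5$. We also do not determine the optimal polynomial in Theorem 1 or the growth rate of $b(\ell_p^n)$.

## Appendix A. Proof of Theorem 1

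We use two lemmas for the boundary loss and one for the sampling loss.

**Lemma 1 (Simplex Lemma).** *For every $x\in\Delta_n$, the sampling rule of Section 3.3 satisfies*
$$\Pr[x\ge(1-\beta)P_1]\ge\frac{\beta^n}{1+\beta+\dots+\beta^n}.$$

**Lemma 2 (Cross-polytope Lemma).** *For every $x\in B_1^n$, the sampling rule of Section 3.3 satisfies*
$$\Pr[\|x-V/s\|_1\le\beta]\ge\frac{(1-\beta)\beta^n}{14n}.$$

**Lemma 3 (Sampling Lemma).** *Let $K$ be a convex body with $[0,1/n]^n\subseteq K\subseteq[-1,1]^n$. Let $\Lambda\ge1$ and $\beta_1,\dots,\beta_m\in(0,1)$. Suppose that for each $0<\beta\le\max_i\beta_i$ there is a random vector $v$ with*
$$\Pr[x\in v+\beta K]\ge\beta^n/\Lambda\qquad\text{for all }x\in K.$$
*If (3) holds, then translates of $\beta_1K,\dots,\beta_mK$ cover $K$.*

*Proof of Theorem 1.* The inclusions in Lemma 3 hold for $B_1^n$, and for $\Delta_n$ after deleting one coordinate. For the simplex, Lemma 1 gives the hypothesis with $\Lambda=\lambda$.

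For the cross-polytope with $\beta\le n/(n+1)$, Lemma 2 gives probability at least $\beta^n/(14n\lambda)$. If $\beta>n/(n+1)$, then $\lambda=n+1$. Applying Lemma 2 at the smaller ratio $n/(n+1)$ gives probability at least $1/(14en\lambda)\ge\beta^n/(40n\lambda)$. Lemma 3 completes the proof. ∎

### A.1 Proof of Lemma 1

Fix $x\in\Delta_n$. For a nonempty index set $J$, write $j=|J|$ and
$$u_J=\Pr[x\ge(1-\beta)P_1\mid J],\qquad c_J=\beta-\sum_{i\notin J}x_i\le\beta.$$

Let $E_1,\dots,E_{n+1}$ be independent exponential variables of mean $1$. The function $t\mapsto\sum_i(x_i-E_i/t)_+$ is continuous on $(0,\infty)$, with limits $0$ and $1$ almost surely. Choose $t$ where it equals $1-\beta$. Put $v_i=(x_i-E_i/t)_+$, and let $J$ be the support of $v$.

We have $E_i=t(x_i-v_i)$ for $i\in J$, and $E_i\ge tx_i$ otherwise. Summing over $J$ gives $W_J:=\sum_{i\in J}E_i=tc_J$, so $c_J>0$. Define $Y_J=(E_i/W_J)_{i\in J}$. We have shown that, almost surely, one of the events
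$$\Omega_J=\{x_J-c_JY_J\ge0\}\cap\{E_i\ge W_Jx_i/c_J\ \text{for all }i\notin J\},\qquad c_J>0,$$
occurs.

Now fix $J$. The vector $Y_J$ is uniform on $\Delta_J$ and independent of $W_J$, which has the Gamma$(j,1)$ law. The two events defining $\Omega_J$ are therefore independent. The second has probability
$$\mathbb E\,e^{-W_J(\beta-c_J)/c_J}=(c_J/\beta)^j.$$

For the first, consider the set
$$\Big\{v\in\mathbb R^J:0\le v\le x_J,\ \sum_iv_i=1-\beta\Big\}=(x_J-c_J\Delta_J)\cap(1-\beta)\Delta_J.$$
Its relative volume in $(1-\beta)\Delta_J$ is $u_J$. Its relative volume in $x_J-c_J\Delta_J$ is the probability of the first event, which thus equals $((1-\beta)/c_J)^{j-1}u_J$. This also holds for $j=1$.

Summing over $J$ and using $c_J\le\beta$, we obtain
$$1\le\sum_{J:\,c_J>0}\frac{c_J}{\beta}\Big(\frac{1-\beta}{\beta}\Big)^{j-1}u_J\le\sum_{J\ne\emptyset}\Big(\frac{1-\beta}{\beta}\Big)^{j-1}u_J.$$
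The sampling rule selects $J$ with probability $(1-\beta)^j\beta^{n+1-j}/(1-\beta^{n+1})$. Multiplying the last display by $(1-\beta)\beta^n/(1-\beta^{n+1})$ proves the lemma. ∎

### A.2 Proof of Lemma 2

**Step 1: one coordinate.** For $y\in\mathbb R$, define
$$\mu_y(dv)=\beta^{-1}e^{|y|-|y-v|/\beta}\,Q(dv).\tag{4}$$
Put $a=1/\beta-1$, $a'=1/\beta+1$ and $c=(1-\beta^2)/(2\beta)$. By symmetry, assume $y\ge0$. Direct substitution gives the following description of $\mu_y$.

| Region | Density | Mass |
|---|---|---|
| $v>y$ | $ce^{-a'(v-y)}$ | $\frac{1-\beta}2$ |
| $0<v<y$ | $ce^{-a(y-v)}$ | $\frac{1+\beta}2(1-e^{-ay})$ |
| $v=0$ | atom | $\beta e^{-ay}$ |
| $v<0$ | $ce^{-ay+a'v}$ | $\frac{1-\beta}2e^{-ay}$ |

The masses sum to $1$, so $\mu_y$ is a probability measure. For $z\ge0$,
$$\mu_y(|y-v|>z)=\frac{1-\beta}2e^{-a'z}+
\begin{cases}\frac{1-\beta}2e^{-a'z+2y},&y\le z,\\[2pt]\frac{1+\beta}2e^{-az},&y>z.\end{cases}$$
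Since $a'-2=a$, this tail is nondecreasing in $y$ and at most $e^{-az}$. Hence $|y-v|$ is stochastically nondecreasing in $|y|$, and its mean is at most $1/a=\beta/(1-\beta)$.

**Step 2: varying the scale.** Fix $x\in B_1^n$. Use one independent uniform variable per coordinate to couple these laws through their quantile functions. This gives a nonnegative, nondecreasing process $Z(s)$ such that $Z(s)$ has the law of $\|sx-v\|_1$ under $\bigotimes_i\mu_{sx_i}$.

Set $g(s)=s-Z(s)/\beta$. By (4) and $\|x\|_1\le1$,
$$Q^{\otimes n}(\|sx-V\|_1\le\beta s)
=\beta^n\,\mathbb E\big[e^{Z(s)/\beta-s\|x\|_1}\mathbf 1_{g(s)\ge0}\big]
\ge\frac{\beta^n}{e}\Pr[0\le g(s)\le1].\tag{5}$$

We have $\mathbb EZ(s_0)/\beta\le n/(1-\beta)$. By Markov's inequality, $g(s_0)\ge1$ with probability at least $1/2$. On this event, let $s_1=\inf\{s:g(s)\ge1\}$. Then $1\le s_1\le s_0$, because $g(s)\le s$.

Monotonicity of $Z$ gives $g(s)\ge g(s')-(s'-s)$ for $s'\ge s$. Choosing $s'$ with $g(s')\ge1$ arbitrarily close to $s_1$ shows that $0\le g<1$ throughout $[s_1-1,s_1)$. By Fubini's theorem,
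$$\int_0^{s_0}\Pr[0\le g(s)\le1]\,ds\ge\tfrac12.$$
Averaging (5) over $s$ gives probability at least $\beta^n/(2es_0)$. The lemma follows from $s_0\le2.5n/(1-\beta)$ and $5e<14$. ∎

### A.3 Proof of Lemma 3

Order the ratios decreasingly, and put $W=e\Lambda n\log(12n(n+1))$. Since $12n(n+1)\le(5n)^2$, condition (3) implies $\sum_i\beta_i^n\ge W+2$. Let $k$ be the first index with $\sum_{i\le k}\beta_i^n\ge W$. Then $\sum_{i>k}\beta_i^n\ge1$.

**Step 1: the larger copies.** Put $\delta=1/(n+1)$ and $h=\delta\beta_k/(2n)$. At most $(3/h)^n$ cells of the cubic grid of side $h$ meet $K$. In each such cell $C$, choose a point $x_C\in K$. For $i\le k$, we have $[0,2h]^n\subseteq\delta\beta_iK$, and hence
$$C\subseteq x_C-h\mathbf 1+\delta\beta_iK.$$

Draw independent vectors $v_i$ for the ratios $(1-\delta)\beta_i$, $i\le k$. If $x_C\in v_i+(1-\delta)\beta_iK$, convexity gives $C\subseteq v_i-h\mathbf 1+\beta_iK$.

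Since $(1-\delta)^n\ge1/e$, this fails for all $i\le k$ with probability at most $e^{-W/(e\Lambda)}$. Some outcome therefore leaves at most
$$(3/h)^n\,(12n(n+1))^{-n}=(2\beta_k)^{-n}$$
cells to be covered.

**Step 2: the smaller copies.** For $i>k$, choose an integer $j_i\ge0$ with $\beta_i/(2\beta_k)<2^{-j_i}\le\beta_i/\beta_k$. The body $\beta_iK$ contains an axis-parallel cube of side $h2^{-j_i}$. These cubes have total volume at least $h^n(2\beta_k)^{-n}$, which is at least the volume of the remaining cells.

Place the cubes in decreasing order of size on unused dyadic subcells of the remaining cells. The unused region is always a union of subcells of the current size. The placement can therefore continue without overlap until every cell is covered. ∎

## Appendix B. Proofs of Propositions 1 and 2

Throughout this appendix, $r=(1-1/n)/2$.

**Lemma 4 (Greedy Grouping Lemma).** *Let $\mathcal X$ have dimension $n$. Suppose every finite $F\subset\mathcal X$ of diameter at most $1$ has a subset of diameter at most $2r$ with at least $|F|/M$ points. Then $b(\mathcal X)\le1+Mn\log(7n)$.*

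*Proof.* Given a set of diameter $1$, take a maximal $1/(3n)$-separated subset. By volume comparison, this net has at most $(1+6n)^n\le(7n)^n$ points. Repeatedly remove a group containing at least a $1/M$ fraction of the remaining net points. The net is exhausted within $1+Mn\log(7n)$ steps.

Assign every point of the original set to the group of a nearest net point. Each group then has diameter at most $2r+2/(3n)<1$. ∎

### B.1 Proof of Proposition 1

Let $F$ be finite with diameter at most $1$, so its $\ell_1$ diameter is at most $d$. Let $X,X'$ be independent and uniform on $F$. Write
$$q_i(u)=\inf\{z:\Pr[X_i\le z]\ge u\}.$$
Randomizing within atoms, we may write $X_i=q_i(U_i)$ with each $U_i$ uniform on $(0,1)$. The $U_i$ need not be independent.

Independently, let $T$ be a uniformly chosen residue class of coordinates modulo $3$. Define the center $V$ by
$$V_i=\begin{cases}q_i(1/2),&i\notin T,\\q_i(1/4),&i\in T,\ U_i<1/2,\\q_i(3/4),&i\in T,\ U_i\ge1/2.\end{cases}$$

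Fix a threshold $z$. Put $u=\Pr[X_i\le z]$ and $w=\min\{u,1-u\}$. The probability that exactly one of $X_i,V_i$ is at most $z$ equals
$$\begin{cases}w,&0\le w\le1/4,\\\frac23w+\frac13(\frac12-w),&1/4\le w\le1/2.\end{cases}$$
This is at most $\frac43w(1-w)$, since that function is concave and agrees with the displayed one at $w=0,\frac14,\frac12$. The corresponding probability for $X_i,X_i'$ is $2w(1-w)$. Integrating over $z$ and summing over $i$ gives
$$\mathbb E\|X-V\|_1\le\tfrac23\,\mathbb E\|X-X'\|_1\le\tfrac23d.$$

Fix a value of $T$ for which this bound holds conditionally. Then $V$ takes at most $2\cdot2^{n/3}$ values. Put $R=\frac23d(1+1/n)$. Markov's inequality gives $\Pr[\|X-V\|_1\le R]\ge1/(n+1)$. Hence some $\ell_1$ ball of radius $R$ contains at least $|F|/(2(n+1)2^{n/3})$ points of $F$.

Apply Theorem 1 to this ball with ratio $r/R\le3/4$, so that $\lambda\le4$. Since $(\frac{n+1}{n-1})^n\le9$, it is covered by at most
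$$\big\lceil960n^2\log(5n)(R/r)^n\big\rceil\le8649\,n^2\log(5n)(4d/3)^n$$
$\ell_1$ balls of radius $r$. Each has diameter at most $2r$ in $\mathcal X$.

As $2(n+1)\le3n$ and $2^{1/3}\cdot\frac43<1.68$, Lemma 4 applies with $M=26000\,n^3\log(5n)(1.68d)^n$. This gives the stated bound. ∎

### B.2 Proof of Proposition 2

Let $B$ be the unit ball, and let $F$ be finite with diameter at most $1$. Put
$$\tau=\sqrt{1-\varepsilon/2},\qquad\rho=r/\tau,\qquad C=\bigcap_{x\in F}\big(x+(1+\tau r)B\big).$$
The set $C$ is convex and contains $F$. Give a center $y$ the radius $r_y=r$ if $y\in C$, and $r_y=\rho$ otherwise. Define the group $G_y=F\cap(y+r_yB)$ and the measure $\nu(dy)=dy/\operatorname{vol}(r_yB)$.

**Step 1: every group has diameter at most $2r$.** This is immediate for $y\in C$. Otherwise, choose $x'\in F$ with $\|y-x'\|>1+\tau r$. For $x_1,x_2\in G_y$, their midpoint is within distance $1$ of $x'$. Thus
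$$\|(y-x_1)+(y-x_2)\|>2\tau r=(2-\varepsilon)\rho.$$
The hypothesis, scaled by $\rho$, forces $\|x_1-x_2\|\le(2-\varepsilon)\rho\le2r$.

**Step 2: every point receives weight at least $1$.** For $x\in F$, let
$$\phi(t)=\frac{\operatorname{vol}(C\cap(x+tB))}{\operatorname{vol}(tB)}.$$
Because $C$ is convex and contains $x$, the function $\phi$ is nonincreasing. Hence
$$\nu\{y:x\in G_y\}=\phi(r)+1-\phi(\rho)\ge1.$$

**Step 3: the total weight is small.** By the Brunn–Minkowski inequality, a compact set $A$ of diameter $D$ satisfies
$$\operatorname{vol}(A)\le\operatorname{vol}\big(\tfrac12(A-A)\big)\le(D/2)^n\operatorname{vol}(B).$$

Centers of nonempty groups inside $C$ lie in $C\cap(F+rB)$. This set has diameter at most $1+\tau r+r$: given two of its points, the first is within $r$ of some $x\in F$, and the second is within $1+\tau r$ of that $x$. The other centers of nonempty groups lie in $F+\rho B$, which has diameter at most $1+2\rho$. Therefore
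$$\nu\{y:G_y\ne\emptyset\}\le\Big(\frac{1+(1+\tau)r}{2r}\Big)^n+\Big(1+\frac\tau{2r}\Big)^n\le\frac{2}{(2r)^n}\Big(\frac{3+\tau}2\Big)^n.$$
Since $(2r)^{-n}\le4$ and $\tau\le1-\varepsilon/4$, this is at most $M:=8(2-\varepsilon/8)^n$.

By Step 2, $\int|G_y|\,\nu(dy)\ge|F|$. Some group thus has at least $|F|/M$ points, and Lemma 4 completes the proof. ∎

## Appendix C. Proof of Proposition 3

For $p=\infty$, take $\beta=3/4$ and count vertices. Now let $1<p<\infty$ with $p\ne2$, and suppose the claim fails. Then for every $\beta\in(0,1)$ we have $\log N(B_p^n,\beta)=n\log(1/\beta)+o(n)$ along a subsequence. Fix $\beta$ and such a subsequence.

Let $\xi$ have density proportional to $e^{-|x|^p/p}$, so that $\mathbb E|\xi|^p=1$. Let $X$ consist of $n$ independent copies of $\xi$. Put $R_n^p=n+n^{2/3}$, and cover $R_nB_p^n$ optimally by copies of ratio $\beta$. Let $V$ be the center of the first copy containing $X$, with $V=0$ if $\|X\|_p>R_n$.

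Set $Z=X-V$. The size of the covering, together with the Chebyshev and Cauchy–Schwarz inequalities, gives
$$H(V)\le n\log(1/\beta)+o(n),\qquad\mathbb E\|Z\|_p^p\le n\beta^p+o(n).$$

Let $\pi$ be the law of $\beta\xi$, and let $h$ denote differential entropy. By subadditivity, $\sum_ih(Z_i\mid V)\ge h(X\mid V)=nh(\xi)-H(V)$. Hence
$$\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_i\mid V)\,\|\,\pi\big)\le H(V)+n\log\beta+\frac{\mathbb E\|Z\|_p^p-n\beta^p}{p\beta^p}\le o(n).$$

By Pinsker's inequality, for some $i=i(n)$ the law of $(V_i,Z_i)$ is within $o(1)$ in total variation of $\mathrm{law}(V_i)\otimes\pi$. The variables $V_i=X_i-Z_i$ are tight. Passing to a weak limit shows that $\xi$ has the law of $V_\beta+\beta\xi'$, where $\xi'$ is a copy of $\xi$ independent of $V_\beta$.

This holds for every $\beta$, so $\xi$ is self-decomposable and hence infinitely divisible (Sato, 1999, Proposition 15.5). An infinitely divisible law with nonzero Lévy measure satisfies $\mathbb Ee^{\alpha|\xi|\log|\xi|}=\infty$ for large $\alpha$ (Sato, 1999, Theorem 26.1). Here all these moments are finite because $p>1$. So $\xi$ is Gaussian, contradicting $p\ne2$. ∎

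## References

- Berger, T. (1971). *Rate Distortion Theory*. Prentice-Hall.
- Boltyanski, V. and Gohberg, I. (1965). *Results and Problems in Combinatorial Geometry*. English translation, Cambridge University Press, 1985.
- Bourgain, J. and Lindenstrauss, J. (1991). On covering a set in $\mathbb R^N$ by balls of the same diameter. *Geometric Aspects of Functional Analysis*.
- Clarkson, J. A. (1936). Uniformly convex spaces. *Trans. Amer. Math. Soc.*
- Grünbaum, B. (1957). Borsuk's partition conjecture in Minkowski planes. *Bull. Res. Council Israel*.
- Li, X., Meng, L. and Wu, S. (2022). Covering functionals of convex polytopes with few vertices. *Arch. Math.*
- Li, Y., Ju, P. and Shroff, N. (2023). Achieving sample and computational efficient reinforcement learning by action space reduction via grouping. arXiv:2306.12981.
- Livshyts, G. and Tikhomirov, K. (2016). Randomized coverings of a convex body with its homothetic copies, and illumination. arXiv preprint.
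- Lovász, L. (1975). On the ratio of optimal integral and fractional covers. *Discrete Math.*
- Naszódi, M. (2010). Covering a set with homothets of a convex body. *Positivity*.
- Rogers, C. A. (1957). A note on coverings. *Mathematika*.
- Rogers, C. A. (1963). Covering a sphere with spheres. *Mathematika*.
- Rogers, C. A. and Zong, C. (1997). Covering convex bodies by translates of convex bodies. *Mathematika*.
- Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.
- Schramm, O. (1988). Illuminating sets of constant width. *Mathematika*.
- Shen, H.-A., Moser, S. M. and Pfister, J.-P. (2021). Sphere covering for Poisson processes. *IEEE Information Theory Workshop*.
- Verdú, S. (1996). The exponential distribution in information theory. *Probl. Inf. Transm.*
- Wang, J. and Xue, F. (2022). Borsuk's partition problem in four-dimensional $\ell_p$ space. arXiv preprint.
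- Wang, J., Xue, F. and Zong, C. (2022). Borsuk's problem in metric spaces. arXiv preprint.
- Xue, F., Lian, Y. and Zhang, Y. (2021). On Hadwiger's covering functional for the simplex and the cross-polytope. arXiv preprint.
- Yu, L. and Zong, C. (2009). On the blocking number and the covering number of a convex body. *Adv. Geom.*
- Zong, C. (2010). A quantitative program for Hadwiger's covering conjecture. *Sci. China Math.*
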